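# A short proof of Collins' condition for maximum asymptotic variance of M-estimators of location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a redescending score function, continuously differentiable on its support $[-c,c]$, and let $\mathscr F$ be a convex class of symmetric distributions on which $\int\psi'\,dF>0$. Collins (1977) showed that $F_0$ maximizes the asymptotic variance of the corresponding M-estimator over $\mathscr F$ exactly when it minimizes a certain linear functional built from $F_0$. Both implications are read off here from the expansion of one square, with no auxiliary lemma and no differentiation. The same identity shows that, if $\mathscr F$ contains the standard normal distribution, all maximizers have the same values of $\int\psi^2\,dF$ and $\int\psi'\,dF$.

*AMS subject classifications.* Primary 62G05; Secondary 62G20, 62G35.

*Key words and phrases.* M-estimator, asymptotic variance, least favorable distribution, robustness.

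## 1. Introduction and summary

Suppose that $X_1,\dots,X_n$ are drawn independently from $F(x-\theta)$, and that $\theta$ is estimated by a root of $\sum\psi(X_i-\hat\theta_n)=0$. Under regularity conditions (Huber [6]), the limiting variance of $n^{1/2}(\hat\theta_n-\theta)$ is

$$V(\psi,F)=\frac{\int\psi^2\,dF}{\left(\int\psi'\,dF\right)^2}.$$

When $F$ is known only to belong to a convex class $\mathscr F$, one wants to identify the members of $\mathscr F$ at which this variance is largest.

For redescending $\psi$ they were characterized by Collins [2], whose Theorem 3.1 is the subject of this note. His proof has four steps. He passes to the reciprocal $1/V$, shows that it is convex in $F$ by Lemma 6 of [6], applies the first-order criterion for the minimum of a convex function, and computes the derivative of the quotient along mixtures. Collins and Portnoy [3] later studied the maximization by the method of moment spaces, which reduces it to a finite-dimensional problem.

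The proof given here keeps the mixtures and replaces the four steps by one polynomial identity. The theorem is Collins', and the ideas behind the identity are familiar. Clearing the denominator of a ratio at a candidate optimum is the device of Dinkelbach [4]. The sufficiency of first-order conditions for ratios of this kind is classical under the name of pseudo-convexity (Mangasarian [7]). Related completions of the square are used by Shen and Yu [8] for general ratios, and by Feng, Kao, Xu and Samworth [5] to optimize $V$ over $\psi$ with $F$ fixed. The only proof of Collins' theorem that I have seen is the original one, although I know [3] only from its abstract, and so elementary an argument may be folklore.

Section 2 fixes the notation and gives an example. Section 3 contains the theorem and its proof, which uses no outside result. Section 4 treats the gross errors model, and Section 5 records the scope of the argument.

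## 2. Notation and a preliminary example

Fix $0<c<\infty$. As in [2], $\Psi_c'$ denotes the class of odd continuous functions $\psi$ that are positive on $(0,c)$, zero on $[c,\infty)$, and continuously differentiable on $[-c,c]$. At $\pm c$ the derivative is taken from inside the interval. Distributions are symmetric and may have mass at $\pm\infty$, and $\Phi$ is the standard normal distribution. The integral $\int_0^c$ counts the whole of an atom at $c$ and half of an atom at $0$.

For a fixed $\psi\in\Psi_c'$ put

$$A(F)=\int_0^c\psi^2\,dF,\qquad B(F)=\int_0^c\psi'\,dF,\qquad V_c(F)=\frac{A(F)}{2B(F)^2}.$$

By symmetry, $V_c(F)$ is $V(\psi,F)$ with the above convention at $\pm c$. It is the functional maximized in [2].

Collins assumes that $\mathscr F$ is convex, vaguely compact and contains $\Phi$, that each member gives positive mass to $(-c,c)$, and that $\inf_{\mathscr F}B>0$. These conditions do not keep $A$ positive.

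**EXAMPLE 2.1.** *A vanishing numerator.* Take $\psi(x)=\sin(\pi x/c)$ on $[-c,c]$, and let $\mathscr F$ consist of all mixtures of $\Phi$ and the point mass $\delta_0$. We have $B(\Phi)=\int_0^c x\psi(x)\,d\Phi>0$ and $B(\delta_0)=\pi/(2c)$, so all of Collins' conditions hold. Yet $A(\delta_0)=0$. The proof in [2] takes $A$ to be positive throughout $\mathscr F$, so it needs a small repair in this case. The proof below never divides by $A$.

## 3. The general result

Given $F_0\in\mathscr F$, write $A_0=A(F_0)$, $B_0=B(F_0)$ and

$$g_0(x)=2A_0\,\psi'(x)-B_0\,\psi^2(x).$$

The hypotheses of the following theorem are implied by Collins' conditions, and its conclusion is that of Theorem 3.1 of [2].

**THEOREM 3.1.** *Let $\psi\in\Psi_c'$, and let $\mathscr F$ be a convex class of symmetric distributions with $B(F)>0$ for every $F\in\mathscr F$. A member $F_0$ maximizes $V_c$ over $\mathscr F$ if and only if*

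$$\int_0^c g_0\,d(F-F_0)\ge0\qquad\text{for every }F\in\mathscr F,\tag{3.1}$$

*that is, if and only if $F_0$ minimizes $\int_0^c g_0\,dF$ over $\mathscr F$.*

**PROOF.** For $F\in\mathscr F$ put $a=A(F)-A_0$ and $b=B(F)-B_0$. The integral in (3.1) is then $L=2A_0b-B_0a$. For $0<t\le1$ the mixture $F_t=(1-t)F_0+tF$ lies in $\mathscr F$, and $V_c(F_t)=(A_0+ta)/[2(B_0+tb)^2]$. On clearing the positive denominators, we see that $V_c(F_0)-V_c(F_t)$ has the sign of

$$A_0(B_0+tb)^2-B_0^2(A_0+ta)=t\,\bigl(B_0L+tA_0b^2\bigr).\tag{3.2}$$

If $L\ge0$ for every $F$, then $t=1$ gives $V_c(F_0)\ge V_c(F)$ for every $F$. If $L<0$ for some $F$, then (3.2) is negative for small $t$, so $V_c(F_t)>V_c(F_0)$. $\square$

**REMARK 3.1.** The identity has a simple picture. The points $(B(F),A(F))$ form a convex set in the plane. The distribution $F_0$ is a maximizer when this set lies on or below the parabola $y=A_0x^2/B_0^2$. Condition (3.1) says that the set lies on or below the tangent to that parabola at $(B_0,A_0)$. In (3.2) the linear term compares a point with the tangent, and the square is the gap between tangent and parabola.

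Remark 3.2 of [2] observes that the maximizers form a convex set. Identity (3.2) identifies this set.

**COROLLARY 3.1.** *In addition to the hypotheses of Theorem 3.1, let $\Phi\in\mathscr F$, and let $F_0$ maximize $V_c$. Then $F\in\mathscr F$ is a maximizer if and only if $A(F)=A_0$ and $B(F)=B_0$.*

**PROOF.** The condition is clearly sufficient. If $F$ is a maximizer, (3.2) at $t=1$ gives $B_0L+A_0b^2=0$. Here $L\ge0$ by the theorem, and $A_0>0$ because $V_c(F_0)\ge V_c(\Phi)>0$. Hence $b=0$ and $L=0$, and therefore $a=0$. $\square$

## 4. Application to the gross errors model

For $0<\varepsilon<1$, let $\mathscr F_{1,\varepsilon}$ be the class of distributions $(1-\varepsilon)\Phi+\varepsilon G$ with $G$ symmetric. The first assertion below is Theorem 4.1 of [2], with essentially its original derivation. The second comes from Corollary 3.1.

**THEOREM 4.1.** *Let $\psi\in\Psi_c'$, and suppose that $B>0$ on $\mathscr F_{1,\varepsilon}$. Given $F_0=(1-\varepsilon)\Phi+\varepsilon G_0$ in this class, let $S$ be the set where $g_0$ attains its minimum on $[-c,c]$. Then $F_0$ maximizes $V_c$ over $\mathscr F_{1,\varepsilon}$ if and only if $G_0\{S\}=1$. All maximizers yield the same set $S$.*

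**PROOF.** The function $g_0$ is even, continuous on $[-c,c]$, and zero elsewhere. It is negative where $\psi$ is largest, since $\psi'=0$ there. Thus $S$ is nonempty and symmetric, and it is the set of minimum points of $g_0$ on the whole extended line. For $F=(1-\varepsilon)\Phi+\varepsilon G$, the integral in (3.1) equals $\tfrac12\varepsilon\int g_0\,d(G-G_0)$. This is nonnegative for every symmetric $G$ exactly when $G_0\{S\}=1$. By Corollary 3.1, all maximizers yield the same $g_0$. $\square$

**EXAMPLE 4.1.** *Andrews' sine function* [1]. Let $\psi(x)=\sin(\pi x/c)$ on $[-c,c]$, with $\varepsilon$ small enough that $B>0$ on $\mathscr F_{1,\varepsilon}$. In terms of $u=\cos(\pi x/c)$,

$$g_0=B_0u^2+(2\pi A_0/c)\,u-B_0.$$

This is strictly convex in $u$, and $u$ is strictly decreasing on $[0,c]$, so $S$ is a single pair $\{\pm x_0\}$. By Theorem 4.1 there is at most one maximizer. The two-point contamination found in Section 4 of [2] is therefore the only least favorable one.

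## 5. Concluding remarks

The proof of Theorem 3.1 uses only that $A$ and $B$ are affine on a convex set, with $A\ge0$ and $B>0$. It therefore applies unchanged to $V(\psi,F)$ on any convex class where $\psi^2$ and a fixed version of $\psi'$ are integrable and $\int\psi'\,dF>0$. This includes score functions with corners or with unbounded support.

Compactness of $\mathscr F$ matters for the existence of a maximizer, which Theorem 3.1 does not assert. The applications in [2], including the one to the Kolmogorov model, use that theorem only through its statement, so the present proof can be substituted without further change.
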